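# First order onset of optimal unsupervised learning: a jump of bounded width, logarithmically ahead of Gibbs learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An axis $\mathbf B$ in $N$ dimensions is to be learnt from a stream of examples that are standard gaussian in the directions orthogonal to it. Along $\mathbf B$ the gaussian is modulated by an even, bounded and sufficiently regular function, as happens for two narrow gaussian clusters. We follow a first order transition between two branches of the learning curve one example at a time. We prove that, on a given stream, Gibbs learning changes branch within a number of examples that stays bounded in probability as $N\to\infty$. Suppose moreover that the overlap jumps from $0$ to $R$, at a fraction of examples $\alpha_G$ below the threshold of variance learning. Then the jump has an explicit limiting shape, driven by a random walk. The bayesian axis also jumps within a bounded number of examples, and no learning rule precedes it by more than a bounded number. It jumps $(1+o(1))\,\alpha_G\ln N/[-R^2-\ln(1-R^2)]$ examples before Gibbs learning. In this case a metastable state is therefore learnable, over a range of training set sizes that is logarithmic in $N$.

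## I. Introduction

A learner looking for structure in high dimensional data may gain nothing for a long time and then improve abruptly. We ask how abrupt the improvement is, and whether all good learners make it at the same moment. The simplest setting for these questions is the unsupervised learning of one symmetry-breaking direction from $P=\alpha N$ examples [1–3]. Its standard learners are Gibbs learning, which samples a direction from the posterior, and bayesian learning, which averages over the posterior.

Buhot and Gordon [4] found by the replica method that, for two narrow clusters, the learning curve has a first order transition at some $\alpha_G$. The upper branch persists below $\alpha_G$ as a metastable state, of vanishing posterior weight. They argued that Gibbs and bayesian learning jump together, and that a suitable cost function reaches the metastable state of order $N$ examples earlier. They left the validity of their replica symmetric solution open. An advance of order $N$ conflicts with the optimality of bayesian learning [2]. This does not settle the underlying question: can a state be learnt while it is metastable, and if so, for how long?

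Rigorous bounds on the learning threshold were given in [5], and the replica formula was proved for generalized linear models in [6]. These results resolve $P$ up to $o(N)$. Finite size corrections are known for the spiked Wigner model away from its transition points [7], and for the spherical linear model [8]. The rounding of the mean overlap at a discontinuous spectral transition is discussed in [9]. None of these works follows a single stream of examples through the transition.

We do so here, for even, bounded and regular modulations. At any transition between exactly two branches, we show that the jump of Gibbs learning takes a bounded number of examples. When the jump starts from zero overlap, below the threshold of variance learning, we answer the question above. The high performance state becomes learnable when its posterior weight reaches the order $N^{-1/2}$, and not before. Gibbs learning has to wait until the weight is of order one, which takes a further number of examples proportional to $\ln N$.

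The mechanism has classical counterparts in systems of independent states: the random energy model at its critical point [10], and the term $\frac12\ln n$ in channel coding at block length $n$ [11]. The shape of the jump is that of Wald's sequential test [12]. Here the states are neither given in advance nor independent, so most of the work consists in constructing them and controlling their joint fluctuations.

Section II states the results. Section III bounds the free energy, and Section IV deduces the width of the jump. Section V estimates the states that compete with the correct one. Gibbs and optimal learning are compared in Section VI, and Section VII treats the two-cluster scenario.

## II. General framework and results

Let $\mathbf B$ be uniform on the unit sphere of $\mathbb R^N$, whose normalized measure is written $d\mathbf J$. Given $\mathbf B$, the examples $\xi^1,\xi^2,\dots$ are independent, with density $g(\xi\cdot\mathbf B)$ relative to the standard gaussian measure $\gamma$. Here $g=e^{-V^*}$ is known and normalized. We assume:

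**(H1)** $V^*$ is even, non-constant, smooth and bounded below, and each of its derivatives of order at least two is bounded.

Put
$$L_P(\mathbf J)=\prod_{\mu\le P}g(\xi^\mu\cdot\mathbf J),\qquad Z_P=\int L_P(\mathbf J)\,d\mathbf J .$$
The posterior is $L_P\,d\mathbf J/Z_P$, and its averages are written $\langle\cdot\rangle$. Independent samples from it are called replicas. By Bayes' rule, $\mathbf B$ may be treated as one more replica.

The posterior mean vanishes because $g$ is even. The *bayesian axis* $\mathbf J_P^*$ is a unit leading eigenvector of $\langle\mathbf J\mathbf J^{\sf T}\rangle$. It maximizes the expected squared overlap with $\mathbf B$. A *learning rule* is any sequence of unit vectors $\hat{\mathbf J}_P$, each depending on the first $P$ examples and on independent randomness.

Let $\lambda$ have the law of $\xi\cdot\mathbf B$, and let $z$ be an independent standard gaussian. For $0\le q\le1$ define
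$$G(q,x)=\mathbb E\,g(x+\sqrt{1-q}\,z),\qquad W_q=q\lambda+\sqrt{q(1-q)}\,z,\qquad \ell_q=\ln G(q,W_q).$$
The variable $W_q$ has density $G(q,\cdot)$ relative to $\mathcal N(0,q)$. The replica potential is
$$\Phi_\alpha(q)=\alpha D(q)+\tfrac12\,[\,q+\ln(1-q)\,],\qquad D(q)=\mathbb E\,\ell_q. \tag{1}$$
With $q=R^2$, the equation $\Phi_\alpha'=0$ is the optimal learning curve of [3,4]. A first order transition between two branches means:

**(H2)** For some $\alpha_G>0$, the function $\Phi_{\alpha_G}$ has exactly two global maximizers $q_-<q_+$.

Let $\bar q=(q_-+q_+)/2$. The *state* around $\mathbf J$ is $\mathcal C(\mathbf J)=\{\mathbf J':|\mathbf J\cdot\mathbf J'|>\bar q\}$. Set
$$Z_P(\mathbf J)=\int_{\mathcal C(\mathbf J)}L_P,\qquad w_P(\mathbf J)=\frac{Z_P(\mathbf J)}{Z_P},\qquad w_P=w_P(\mathbf B),\qquad \Lambda_P=\ln\frac{w_P}{1-w_P}.$$
Thus $w_P$ is the probability that Gibbs learning finds the upper branch. Two random times, which depend on $\mathbf B$ and on the stream, describe the transition:
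$$T_G=\min\{P:\Lambda_P\ge0\},\qquad T_{\rm opt}=\min\{P:\Lambda_P\ge-\tfrac12\ln N\}.$$
Fix any positive sequence $d_N=o(N)$.

**Theorem 1.** *Assume (H1) and (H2). Then $T_G/N\to\alpha_G$ in probability. There is a constant $C$ such that, for every $\varepsilon\in(0,\frac12)$, with $n=C\ln(1/\varepsilon)$ and $N$ large, the following holds with probability at least $1-\varepsilon$:*
$$w_P\le\varepsilon\ \text{ for all }P\le T_G-n,\qquad w_P\ge1-\varepsilon\ \text{ for all }T_G+n\le P\le T_G+d_N .$$
*On the same event, whenever $|P-T_G|\le d_N$, all but $\varepsilon$ of the posterior mass has $|\mathbf J\cdot\mathbf B|$ within $\varepsilon$ of $q_-$ or $q_+$.*

The next two results concern transitions at which learning begins:

**(H3)** $q_-=0$ and $\alpha_G<\alpha_c$, where $\alpha_c=(\mathbb E\lambda^2-1)^{-2}\in(0,\infty]$ is the threshold of variance learning.

**Theorem 2.** *Assume (H1)–(H3), and let $R=\sqrt{q_+}$. For every $\varepsilon>0$ there is an $n$, independent of $N$, such that for $N$ large:*

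*(a) For every learning rule, with probability at least $1-\varepsilon$, one has $|\hat{\mathbf J}_P\cdot\mathbf B|\le\varepsilon$ for all $P\le T_{\rm opt}-n$.*

*(b) With probability at least $1-\varepsilon$, one has $\big||\mathbf J^*_P\cdot\mathbf B|-R\big|\le\varepsilon$ for all $T_{\rm opt}+n\le P\le T_G+d_N$.*

*Furthermore, in probability,*
$$\frac{T_G-T_{\rm opt}}{\ln N}\longrightarrow\frac1{2D(q_+)}=\frac{\alpha_G}{-R^2-\ln(1-R^2)} . \tag{2}$$

Consider a random walk with independent steps distributed as $\ell_{q_+}$, started at $-a$. Shift time so that it first reaches $[0,\infty)$ at time $0$. As $a\to\infty$ it converges to a two-sided process $(S_j)_{j\in\mathbb Z}$, as recalled in Section VI.

**Theorem 3.** *Under (H1)–(H3), in the sense of finite dimensional distributions,*
$$(w_{T_G+j})_{j\in\mathbb Z}\Longrightarrow\Big(\frac1{1+e^{-S_j}}\Big)_{j\in\mathbb Z}.$$

Below, $c$ and $C$ are positive constants independent of $N$, and $P\le CN$. An event is *overwhelming* if it fails with probability at most $e^{-cN}$ for large $N$.

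## III. Bounds on the free energy

This section uses only (H1).

### A. Elementary estimates

We have $ce^{-Cx^2}\le g(x)\le C$ and $|g^{(j)}(x)|\le C(1+|x|)^jg(x)$ for $j=1,2$. Jensen's inequality gives $G(q,x)\ge ce^{-Cx^2}$. Hence, under the law of $z$ tilted by $g(x+\sqrt{1-q}\,z)$, the mean of $e^{z^2/4}$ is at most $Ce^{Cx^2}$. It follows that, uniformly in $q$,
$$|\partial_x^j\ln G(q,x)|\le C(1+|x|)^j,\qquad j=1,2. \tag{3}$$

Realize $(W_q)$ as a brownian motion tilted by $g(W_1)$. Then $b_q=\partial_x\ln G(q,W_q)$ is a martingale, and Itô's formula gives $D'(q)=\frac12\mathbb E b_q^2$. So $D$ is convex and strictly increasing.

For any probability measure on the sphere, let $p(\xi)=\langle g(\xi\cdot\mathbf J)\rangle$. Jensen's inequality gives $-C-C\langle(\xi\cdot\mathbf J)^2\rangle\le\ln p\le C$. Therefore
$$\mathbb E\,e^{c|\ln p(\xi)|}\le C \tag{4}$$
whenever $\xi$ has a bounded density relative to $\gamma$, or is a bounded translate of such a vector.

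Let $F_P=\ln\int L_P\,d\pi$, where $\pi$ is a measure on the sphere depending only on $\mathbf B$. Removing one example changes $F_P$ by a term of the form $\ln p(\xi)$. By (4) and Bernstein's inequality for martingales, conditionally on $\mathbf B$ and for $\varepsilon\le1$,
$$\operatorname{Var}F_P\le CN,\qquad \Pr(|F_P-\mathbb EF_P|\ge\varepsilon N)\le2e^{-c\varepsilon^2N},\qquad|\mathbb EF_{P+1}-\mathbb EF_P|\le C. \tag{5}$$
In our applications the conditional mean does not depend on $\mathbf B$, by rotation invariance.

Finally, let $X$ be the matrix with rows $\xi^1,\dots,\xi^P$. The event $\|X\|_{\rm op}\le C\sqrt N$ is overwhelming, and on it $\ln L_P$ is $CN$-Lipschitz in $\mathbf J$.

### B. Lower bound

The following lemma adapts the interpolation arguments of [6,13].

**Lemma 1.** *If $P/N\to\alpha$, then $\liminf N^{-1}\mathbb E\ln Z_P\ge\max\Phi_\alpha$.*

*Proof.* Give the learner the additional observation $\mathbf Y=h\mathbf B+\sqrt h\,\mathbf z$, with $\mathbf z$ standard gaussian. Put
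$$f(k,h)=\mathbb E\ln\int L_k(\mathbf J)\,e^{\mathbf J\cdot\mathbf Y-h/2}\,d\mathbf J .$$
Let $\mathbf m$ and $\Gamma$ be the mean and covariance of the corresponding posterior, and let $e(k,h)=\mathbb E|\mathbf m|^2$. The standard identities for a gaussian channel are $\partial_hf=e/2$ and $\partial_he=\mathbb E\|\Gamma\|_F^2$.

The difference $f(k+1,h)-f(k,h)$ is the mean of $\int p\ln p\,d\gamma$, where $p=\langle g(\xi\cdot\mathbf J)\rangle$. Since $G(|\mathbf m|^2,\xi\cdot\mathbf m)$ is a probability density relative to $\gamma$, this mean is at least $\mathbb E\,\omega(|\mathbf m|^2,\mathbf B\cdot\mathbf m)$. Here $\omega(q,r)=\mathbb E[g(x)\ln G(q,y)]$, for centred gaussians $x,y$ with variances $1,q$ and covariance $r$.

We have $\omega(q,q)=D(q)$, and $\partial_r\omega=\mathbb E[g'(x)\,\partial_y\ln G(q,y)]$ is bounded by (3). Also
$$\mathbb E(\mathbf B\cdot\mathbf m-|\mathbf m|^2)^2=\mathbb E\,\mathbf m^{\sf T}\Gamma\mathbf m\le(\partial_he)^{1/2}.$$
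By convexity of $D$,
$$f(k+1,h)-f(k,h)\ge D(e)-C(\partial_he)^{1/4}.$$

Fix $q<1$, and put $a=2D'(q)$ and $h_k=h+a(P-k)$. Since $D(e)-ae/2\ge D(q)-aq/2$,
$$f(k+1,h_{k+1})-f(k,h_k)\ge D(q)-\tfrac{aq}2-\tfrac a2[e(k,h_k)-e(k,h_{k+1})]-C[\partial_he(k,h_{k+1})]^{1/4}.$$
The last two terms have average $o(1)$ over $h\in[0,\sqrt N]$, because $e$ is increasing in $h$ and lies in $[0,1]$. Summing over $k$ gives
$$f(P,0)\ge f(0,aP)+P[D(q)-aq/2]-o(N).$$
By Laplace's method, $f(0,\eta N)/N\to\frac12[\eta-\ln(1+\eta)]$. This limit is at least $\frac12[\eta q+q+\ln(1-q)]$. Taking $\eta=a\alpha$ completes the proof. ∎

### C. Upper bound at fixed overlap

As in [14], we bound the free energy at fixed overlap with $\mathbf B$ by a replica symmetric expression. The model is not convex, so we use Mourrat's idea of working at a contact point [15]. An exact formula for spherical perceptrons with a bounded continuous potential is given in [16]. Our potential is unbounded and depends on a random label, and we prove the bound that we need.

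**Lemma 2.** *Let the $y_\mu$ be i.i.d. and subgaussian, and let the $\zeta^\mu$ be independent standard gaussian vectors in $\mathbb R^n$. Fix $r,s\in[0,1)$ and put $\phi(y,x)=g(ry+\sqrt{1-r^2}\,x)$. If $P/n\to\alpha$, then*
$$\limsup\frac1n\,\mathbb E\ln\int\prod_{\mu\le P}\phi(y_\mu,\zeta^\mu\cdot\sigma)\,d\sigma\le\alpha H(s)+\frac12\Big[\frac s{1-s}+\ln(1-s)\Big],$$
*where $\sigma$ is uniform on the unit sphere and $H(s)=\mathbb E\ln\mathbb E_{z'}\phi(y,\sqrt s\,z+\sqrt{1-s}\,z')$.*

We use two known facts about finite Ruelle cascades. A cascade is a family of random weights $v_a$ on the leaves of a tree. Two leaves that split at level $l$ have overlap $s_l$, where $0\le s_0\le\dots\le s_L\le1$.

* **(R1)** An overlap array satisfying the Ghirlanda–Guerra identities is, off the diagonal, a limit in law of overlap arrays of finite cascades [17, Chap. 2].
* **(R2)** Attach independent marks to the vertices, identically distributed on each level. Multiply $v_a$ by a bounded positive function of the marks on the path to $a$, normalize, and sample two leaves. The level $l$ at which they split has the same averaged law as before. Given $l$, the two sequences of marks agree up to level $l$ and are conditionally independent afterwards. Each sequence has a law that does not depend on $l$ [18].

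*Proof of Lemma 2.* Let $\mathbf z$ be a standard gaussian vector. Let $h_p$, $p\le n$, be independent centred gaussian fields with covariance $Q^p$, where $Q=\sigma\cdot\sigma'$. For $t\ge n^{-1/4}$ and $x\in[0,3]^n$ define
$$F_k=\ln\int\prod_{\mu\le k}\phi(y_\mu,\zeta^\mu\cdot\sigma)\exp\Big(t\sqrt n\,\mathbf z\cdot\sigma+n^{3/8}\sum_p2^{-p}x_ph_p(\sigma)\Big)d\sigma,$$
$$\Psi_k(t,x)=\mathbb EF_k-\tfrac12nt^2(1-s)-2n^{3/4}\sum_p4^{-p}(x_p-1)^2 .$$
Since $|\mathbb EF_k|\le Cn(1+t)$, the maximum $\Psi_k^*$ is attained, with $t\le C$. By Jensen's inequality, the expectation in the lemma is at most $\Psi_P^*+o(n)$. Laplace's method gives
$$\frac{\Psi_0^*}n\le\max_{t,\varrho}\Big[t\varrho+\tfrac12\ln(1-\varrho^2)-\tfrac12t^2(1-s)\Big]+o(1)=\frac12\Big[\frac s{1-s}+\ln(1-s)\Big]+o(1).$$
It remains to show that $\Psi_k^*-\Psi_{k-1}^*\le H(s)+o(1)$ along any sequence $k=k(n)\le P$.

Let $(t,x)$ maximize $\Psi_k$, and let $\langle\cdot\rangle$ be the Gibbs measure of $F_{k-1}$ at this point. Then
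$$\Psi_k^*-\Psi_{k-1}^*\le\mathbb E\ln\langle\phi(y,\zeta\cdot\sigma)\rangle . \tag{6}$$
Since $|\Psi_k-\Psi_{k-1}|\le C$ everywhere, the point $(t,x)$ maximizes $\Psi_{k-1}$ up to a constant. This has two consequences.

First, $\mathbb EF_{k-1}$ is convex in $t$, with derivative $nt(1-\mathbb E\langle Q\rangle)$. Comparing $t$ with $t+n^{-1/2}$ bounds this derivative by $nt(1-s)+C\sqrt n$. Hence $\mathbb E\langle Q\rangle\ge s-o(1)$.

Second, $\partial_{x_p}\mathbb EF_k$ lies in $[0,2x_p4^{-p}n^{3/4}]$, which forces $x_p\in[1,2]$. Let $\kappa_p$ be the derivative of the quadratic penalty at $x_p$, and let $\delta=n^{-1/8}$. Jensen's inequality gives
$$\delta\,\big\langle|n^{3/8}2^{-p}h_p-\kappa_p|\big\rangle\le\ln2+\max_\pm\big[F_{k-1}(x_p\pm\delta)-F_{k-1}(x_p)\mp\delta\kappa_p\big].$$
Each bracket has mean at most $C\sqrt n$, by near maximality. Its variance is at most $Cn$, by the Efron–Stein and gaussian Poincaré inequalities. Thus
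$$\mathbb E\big\langle|n^{3/8}2^{-p}h_p-\kappa_p|\big\rangle\le Cn^{5/8}=o(n^{3/4}).$$
Gaussian integration by parts now gives the Ghirlanda–Guerra identities for every subsequential limit of the overlap array [17, Chap. 3].

The right side of (6) is a continuous function of the law of that array. Indeed, the moments of $\langle\phi\rangle$ are expectations of continuous functions of finitely many overlaps, and $\ln\langle\phi\rangle$ is uniformly integrable as in (4). The function $H$ is continuous and, by Jensen's inequality, nonincreasing. By (R1), it therefore suffices to prove that a cascade with mean overlap $\bar s$ satisfies
$$\mathbb E\ln\sum_av_a\bar\phi(\eta_a)\le H(\bar s). \tag{7}$$
Here $\eta$ is the gaussian field on the leaves with covariance $s_l$, and $\bar\phi(x)=\mathbb E_{z'}\phi(y,x+\sqrt{1-s_L}\,z')$.

Replace each $s_l$ by $\tau s_l+(1-\tau)\bar s$. At $\tau=0$ the left side of (7) equals $H(\bar s)$. Its derivative in $\tau$ is
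$$-\tfrac12\,\mathbb E\big\langle(s_l-\bar s)\,U_aU_b\big\rangle_\tau,\qquad U_a=(\ln\bar\phi)'(\eta_a),$$
where $l$ is the level at which the sampled leaves $a,b$ split. By (R2), $s_l-\bar s$ has mean zero. Also by (R2), the conditional mean of $U_aU_b$ given $l$ is the second moment of a martingale at step $l$, so it is nondecreasing in $l$. Two nondecreasing functions of $l$ have nonnegative covariance. The derivative is therefore nonpositive, which proves (7). ∎

We shall also need the bound for slightly displaced examples. Let $u$ be a measurable function with $|u|\le1$. Put $u_\mu=u(\xi^\mu\cdot\mathbf B+z_\mu)$, with independent standard gaussians $z_\mu$, and define the continuous function
$$\chi(r)=r\,\mathbb E\big[u(\lambda+z')\,\partial_x\ln G(r,W_r)\big].$$
We write $L(\mathbf J;X)$ when the data matrix has to be specified.

**Lemma 3.** *Fix a closed set $A\subset[0,1]$, $|t|\le1$ and $\varepsilon>0$. With overwhelming probability, uniformly in $\alpha=P/N$,*
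$$\frac1N\ln\int_{|\mathbf J\cdot\mathbf B|\in A}L(\mathbf J;X+t\mathbf u\mathbf B^{\sf T})\,d\mathbf J\le\sup_{r\in A}\,[\Phi_\alpha(r)+t\alpha\chi(r)]+Ct^2+\varepsilon .$$

*Proof.* By evenness take $\mathbf J=r\mathbf B+\sqrt{1-r^2}\,\sigma$ with $r\ge0$ and $\sigma\perp\mathbf B$. The density of $r$ contributes $\frac12\ln(1-r^2)$ to the exponent. Values of $r$ near $1$ are negligible, since $g$ is bounded.

For fixed $r<1$, apply Lemma 2 with $n=N-1$, $y_\mu=\xi^\mu\cdot\mathbf B+tu_\mu$ and $s=r/(1+r)$. The entropic terms add up to $\frac12[r+\ln(1-r)]$. By (3),
$$H(s)=\mathbb E\ln G\big(r,W_r+tr\,u(\lambda+z')\big)=D(r)+t\chi(r)+O(t^2).$$
Now use (5) on a fine finite net of values of $r$ and $\alpha$, together with the Lipschitz bound on $\ln L$. ∎

## IV. The width of the jump

Assume (H2), and write $\Phi^*=\max\Phi_{\alpha_G}$. Since $D$ is strictly increasing, for $\alpha<\alpha_G$ we have $\Phi_\alpha(q_-)>\sup_{r\ge\bar q}\Phi_\alpha(r)$. For $\alpha>\alpha_G$ we have $\Phi_\alpha(q_+)>\sup_{r\le\bar q}\Phi_\alpha(r)$. Lemmas 1 and 3 and (5) then show that, for fixed $\delta>0$ and with overwhelming probability,
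$$\Lambda_P\le-cN\ \text{ if }P\le(\alpha_G-\delta)N,\qquad\Lambda_P\ge cN\ \text{ if }P\ge(\alpha_G+\delta)N. \tag{8}$$
In particular $T_G/N\to\alpha_G$.

Let $\mathcal W=\{P:|P-\alpha_GN|\le\delta_NN\}$, with $\delta_N\to0$ slowly. By (8) and (5), we may choose $\delta_N$ so that $\mathbb E\Lambda_P$ changes sign in $\mathcal W$. We may also require that, with probability tending to one, $w_P\le N^{-2}$ for all $P\le\min\mathcal W$ and $\mathcal W$ contains every $P$ with $|P-T_G|\le d_N$.

**Lemma 4.** *Let $Q_{ab}=\mathbf J^a\cdot\mathbf J^b$ be overlaps of replicas, and fix $\varepsilon>0$. Uniformly in $P\in\mathcal W$, the following events are overwhelming:*

1. *$|Q_{12}|$ is within $\varepsilon$ of $q_-$ or $q_+$.*
2. *Both $\ln Z_P(\mathbf J^1)$ and $\ln[Z_P-Z_P(\mathbf J^1)]$ are within $\varepsilon N$ of $N\Phi^*$.*
3. *If $Q_{12}>\bar q$, then $|Q_{13}-Q_{23}|\le\varepsilon$.*

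*Proof.* Take $\mathbf J^1=\mathbf B$. Part 1 and the upper bounds in part 2 follow from Lemmas 1 and 3 and (5).

By (8), $Z_P(\mathbf B)$ dominates $Z_P$ at $\alpha_G+\delta$, and its complement dominates at $\alpha_G-\delta$. Apply Lemma 1 at these two points, return to $\mathcal W$ by (5), and take $\delta$ small. This gives the lower bounds in part 2.

For part 3, choose $\varepsilon'$ and an integer $m$ with $4\varepsilon'+2/m<\varepsilon^2$. By part 1 and symmetry, it suffices to bound the probability $\pi$ of
$$E=\{Q_{12}\ge q_+-\varepsilon',\ Q_{13}-Q_{23}>\varepsilon\}.$$
Take three groups of $m$ replicas. Apply Jensen's inequality to each group in turn, and then to the data. With probability at least $\pi^{m^3}$, all $m^3$ triples with one member from each group lie in $E$.

Suppose this occurs, and that all overlaps within the first two groups are at most $q_++\varepsilon'$. The group means then satisfy
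$$|\mathbf m_1-\mathbf m_2|^2\le4\varepsilon'+2/m<\varepsilon^2,\qquad(\mathbf m_1-\mathbf m_2)\cdot\mathbf m_3>\varepsilon,$$
which is impossible. Part 1 gives $\pi^{m^3}\le2m^2e^{-cN}$. ∎

Write "in" and "out" for the posterior conditioned on $\mathcal C(\mathbf B)$ and on its complement. The sign of an inner vector is always chosen so that $\mathbf J\cdot\mathbf B>0$.

Let $\mathbf J,\mathbf J'$ be independent, each drawn from either conditional law. Call $P$ *regular* if, for each such choice, parts 1 and 3 hold for $(\mathbf B,\mathbf J,\mathbf J')$ in every order, at accuracy $\varepsilon_N$ and with conditional probability at least $1-\varepsilon_N$. Regularity is determined by $\mathcal F_P=\sigma(\mathbf B,\xi^1,\dots,\xi^P)$. By part 2, the conditioning costs only a factor $e^{o(N)}$. Hence, if $\varepsilon_N\to0$ slowly, all $P\in\mathcal W$ are regular with probability tending to one.

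With $p_{\rm in}=\langle g(\xi\cdot\mathbf J)\rangle_{\rm in}$ and $p_{\rm out}=\langle g(\xi\cdot\mathbf J)\rangle_{\rm out}$, we have exactly
$$\Lambda_{P+1}-\Lambda_P=\ln\frac{p_{\rm in}(\xi^{P+1})}{p_{\rm out}(\xi^{P+1})}. \tag{9}$$

**Lemma 5.** *There are $\theta,v>0$ such that, for large $N$ and regular $P$,*
$$\mathbb E\big[e^{-\theta(\Lambda_{P+1}-\Lambda_P)}\,\big|\,\mathcal F_P\big]\le e^{-\theta v}.$$

*Proof.* The integral $\int\prod_ag(\xi\cdot\mathbf J^a)\,d\gamma$ is a continuous function of the Gram matrix of the $\mathbf J^a$. By regularity, replacing $\mathbf B$ with a new inner vector changes its overlaps with the other vectors by $o(1)$. Therefore
$$\int g(\xi\cdot\mathbf B)\,\varphi(p_{\rm in},p_{\rm out})\,d\gamma=\int p_{\rm in}\,\varphi(p_{\rm in},p_{\rm out})\,d\gamma+o(1)$$
for polynomials $\varphi$, and hence for continuous $\varphi$. By (4), this extends to $\varphi=(p_{\rm out}/p_{\rm in})^\theta$ for a small $\theta\le\frac12$.

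Use the inequality $a^{1-\theta}b^\theta\le(1-\theta)a+\theta b-\theta(\sqrt a-\sqrt b)^2$ and the boundedness of $g$. The conditional expectation is then at most $1-c\|p_{\rm in}-p_{\rm out}\|^2_{L^2(\gamma)}+o(1)$.

Let $K(Q)=\mathbb E\,g(x)g(x')$, for standard gaussians of correlation $Q$. Its Hermite expansion shows that $K$ is even and strictly increasing in $|Q|$. Up to $o(1)$, the absolute overlap is $q_+$ for two inner vectors, $q_-$ for a mixed pair, and at least $q_-$ for two outer vectors. So
$$\|p_{\rm in}-p_{\rm out}\|^2_{L^2(\gamma)}\ge K(q_+)-K(q_-)-o(1).\qquad∎$$

From the first irregular $P\in\mathcal W$ on, and beyond $\mathcal W$, replace the increments of $\Lambda$ by $v$. This alters $\Lambda$ in $\mathcal W$ with probability $o(1)$, and we use the altered process in all martingale arguments. Then $e^{-\theta(\Lambda_P-vP)}$ is a supermartingale. For every finite stopping time $T\ge\min\mathcal W$,
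$$\Pr\big(\Lambda_{T+j}<\Lambda_T+vj-x\ \text{ for some }j\ge0\big)\le e^{-\theta x}. \tag{10}$$
Let $T(a)$ be the first $P\ge\min\mathcal W$ with $\Lambda_P\ge a$. Applying (10) at $T(a-A)$ gives
$$\Pr\big(T(a)-T(a-A)>1+(A+x)/v\big)\le e^{-\theta x}. \tag{11}$$

*Proof of Theorem 1.* With probability tending to one, $T_G=T(0)$. Take $A=\ln(1/\varepsilon)$ and $x=\theta^{-1}\ln(4/\varepsilon)$. Then (11) gives the bound before $T_G$, and (10) gives the bound after it. The last assertion is Lemma 4(1). ∎

We also need to control overshoots. By (10), the expected number of visits of $\Lambda$ to any unit interval is bounded. By (4), its increments have uniform conditional exponential tails. Summing over the unit intervals below $a$ gives, uniformly in $a\ge-\ln N$,
$$\Pr(\Lambda_{T(a)}>a+x)\le Ce^{-cx}+o(1). \tag{12}$$

## V. The competing states

From now on assume (H3), and write $q=q_+$. Then $\Phi^*=0$. We show that the states unrelated to $\mathbf B$ have weight at most of order $N^{-1/2}$. This must hold at the random moment when the correct state passes a given level, so we need a joint estimate for two states. Fix $P\in\mathcal W$ and omit it from the notation.

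For $r=2,3$ and a small $\delta<\bar q$, define the unnormalized measure
$$d\nu_r=\gamma(dX)\prod_{a\le r}L(\mathbf J^a)\,d\mathbf J^a\;\mathbf 1\{|Q_{ab}|\le\delta\text{ for }a\ne b\}.$$
Since $\mathbb Eg'(z)=0$ and $\mathbb Eg''(z)=\mathbb E\lambda^2-1$, integration over one example gives
$$1+\frac1{2\alpha_c}\sum_{a<b}Q_{ab}^2+O\big(\max_{a<b}|Q_{ab}|^3\big).$$
The overlaps of $r$ uniform vectors have density at most $CN^{r(r-1)/4}(\det Q)^{(N-r-1)/2}$. As $\alpha_G<\alpha_c$, we can fix $\delta$ so that their density under $\nu_r$ is at most $CN^{r(r-1)/4}\exp(-cN\sum_{a<b}Q_{ab}^2)$. Thus
$$\int d\nu_2\le C,\qquad\int Q_{23}^2\,d\nu_3\le C/N. \tag{13}$$

**Lemma 6.** *Put $Y_a=\ln Z(\mathbf J^a)$. There is $c_0>0$ such that, for all unit intervals $I,I'$,*
$$\nu_2(Y_1\in I,\ Y_2\in I',\ Z\le e^{c_0N})\le\frac CN,\qquad\int_{\{Y_1\in I,\ Z\le e^{c_0N}\}}Q_{23}^2\,d\nu_3\le\frac C{N^{3/2}}.$$

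The proof displaces the examples slightly in two opposite directions. This device comes from Mermin–Wagner arguments and from lower bounds on fluctuations [19].

*Proof.* Let $d=2$ for the first bound and $d=1$ for the second.

*Choice of the displacement.* The function $y\mapsto\mathbb E[\partial_x\ln G(q,W_q)\mid\lambda+z'=y]$ is not zero. Indeed, it is obtained from the nonzero function $\partial_x\ln G(q,\cdot)$ by gaussian convolutions, a rescaling and multiplications by positive functions, all of which are injective. Take $u$ to be its sign. Then $\kappa=\alpha_G\chi(q)>0$.

For $a\le d$, adjoin to $\nu_r$ the variables $y_\mu^a=\xi^\mu\cdot\mathbf J^a+z_\mu^a$, with independent standard gaussians $z_\mu^a$. Put $u_\mu^a=u(y_\mu^a)$.

*Good configurations.* Fix a small $t_0>0$, then a much smaller $\varepsilon>0$, then a small $c_1>0$. Call a configuration *good* if $\|X\|_{\rm op}\le C\sqrt N$ and, for $a\le d$,
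$$Y_a(X)\ge-\varepsilon N,\qquad Y_a(X-t_0\mathbf u^a\mathbf J^{a\sf T})\le-\tfrac34\kappa t_0N. \tag{14}$$
When $d=2$ we also require, for $a\ne b$, that the set $\{|\mathbf J\cdot\mathbf J^a|>\varepsilon\}$ carry at most a fraction $e^{-c_1N}$ of $Z(\mathbf J^b)$.

Under the joint law of the data and $r$ replicas, it is exponentially unlikely that all $|Q_{ab}|\le\delta$ and the configuration is bad. The first part of (14) is Lemma 4(2). The second follows from Lemma 3, because
$$\sup_{r'\ge\bar q}\,[\Phi_{\alpha_G}(r')-t_0\alpha_G\chi(r')]=-\kappa t_0+o(t_0).$$
The last requirement follows from Lemma 4 and Markov's inequality.

On its support, $\nu_r$ is $Z^{r-1}$ times this joint law. For small $c_0$, the bad configurations with $Z\le e^{c_0N}$ therefore have exponentially small $\nu_r$-measure.

*Response of the free energies.* Fix the $\mathbf J^a$ and the $y_\mu^a$. For $t\in\mathbb R^d$ put $X_t=X+\sum_at_a\mathbf u^a\mathbf J^{a\sf T}$. Let $X$ be good and $|t|\le2N^{-1/2}$. Every $\ln L(\mathbf J)$ changes by $O(\sqrt N)$, so the conditions above persist at $X_t$, up to $o(N)$ in the exponents.

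Since the second derivative of $V^*$ is bounded, $Y_a+CNt_a^2$ is convex in $t_a$. Hence (14) gives
$$\partial_{t_a}Y_a(X_t)\ge\big(\tfrac34\kappa-\varepsilon/t_0-Ct_0-o(1)\big)N\ge\tfrac12\kappa N .$$
Also $|\partial_{t_a}\ln L(\mathbf J;X_t)|\le CN|\mathbf J\cdot\mathbf J^a|$. So, for $b\ne a$,
$$|\partial_{t_a}Y_b(X_t)|\le CN(\varepsilon+o(1))\le\tfrac14\kappa N .$$
Thus the vector $Y=(Y_a)_{a\le d}$ satisfies $t\cdot[Y(X_t)-Y(X)]\ge\frac14\kappa N|t|^2$.

Let $E$ be the set of good $X$ for which the $Y_a$ lie in the prescribed intervals. The last inequality shows that, for every matrix $X$, the set $\{|t|\le N^{-1/2}:X_{-t}\in E\}$ has diameter at most $C/N$.

*Averaging.* Given the $\mathbf J^a$ and $y^a_\mu$, the matrix $X$ has a probability density $e^{h(X)}$ with a bounded Hessian of $h$. For $|t|\le N^{-1/2}$ we have $\|X_t-X\|_F\le C$, and so $h(X_t)+h(X_{-t})\ge2h(X)-C$. It follows that
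$$\int_{|t|\le N^{-1/2}}e^{h(X_t)}\,dt\ge cN^{-d/2}e^{h(X)}.$$
Integrate over $X\in E$ and translate the variable on the left. By the diameter bound, the left side becomes at most $CN^{-d}$. Hence $E$ has conditional probability at most $CN^{-d/2}$. Integrating this bound and using (13) proves the lemma. ∎

The influence of all the outer vectors on the bayesian axis is measured by
$$M_P=\Big\|\int_{\mathbf J\notin\mathcal C(\mathbf B)}\mathbf J\mathbf J^{\sf T}L_P(\mathbf J)\,d\mathbf J\Big\|_F .$$

**Lemma 7.** *For $P\in\mathcal W$, every unit interval $I$ and every $y\ge N^{-1/2}$,*
$$\Pr\big(\ln Z_P(\mathbf B)\in I,\ M_P\ge y\big)\le\frac C{Ny}+e^{-cN}.$$

*Proof.* Call $\mathbf J$ *far* if $|\mathbf J\cdot\mathbf B|\le\delta$. With overwhelming probability, the exceptional sets of Lemma 4 have exponentially small posterior mass, and $Z\le e^{\varepsilon N}$ for any fixed $\varepsilon$. Outside these sets, two outer vectors are both far, and either $|\mathbf J\cdot\mathbf J'|\le\delta$ or $\mathbf J'\in\mathcal C(\mathbf J)$. Therefore $M^2\le A_1+A_2+A_3+e^{-cN}$, where
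$$A_1=\iint_{\text{far},\ |\mathbf J\cdot\mathbf J'|\le\delta}(\mathbf J\cdot\mathbf J')^2L(\mathbf J)L(\mathbf J'),\qquad A_2=\int_{\text{far},\ Z(\mathbf J)\le y}L(\mathbf J)Z(\mathbf J),$$
and $A_3$ is the last integral taken over $Z(\mathbf J)>y$. To count the heavy states, put
$$A_4=\int_{\text{far},\ Z(\mathbf J)\ge y/2}\frac{L(\mathbf J)}{Z(\mathbf J)} .$$

The law of $(X,\mathbf B)$ is $\gamma(dX)L(\mathbf B)\,d\mathbf B$. Let $E=\{\ln Z(\mathbf B)\in I,\ Z\le e^{c_0N}\}$. Lemma 6, summed over unit intervals $I'$ for $A_2$ and $A_4$, gives
$$\mathbb E[A_1;E]\le CN^{-3/2},\qquad\mathbb E[A_2;E]\le Cy/N,\qquad\mathbb E[A_4;E]\le C/(Ny).$$
By Markov's inequality, each of the events $A_1\ge y^2/4$, $A_2\ge y^2/4$ and $A_4\ge\frac14$ meets $E$ with probability at most $C/(Ny)$.

It remains to show that $A_3\ge y^2/4$ implies $A_4\ge\frac14$, outside an exponentially unlikely event. Consider replicas $\mathbf J,\mathbf J'$ with $\mathbf J$ far and $\mathbf J'\in\mathcal C(\mathbf J)$. By Lemma 4, apart from exponentially rare exceptions, $\mathbf J'$ is far and the symmetric difference of $\mathcal C(\mathbf J)$ and $\mathcal C(\mathbf J')$ has exponentially small mass. By Lemma 4(2), the ratio $Z(\mathbf J')/Z(\mathbf J)$ then lies in $[\frac12,2]$.

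Consequently, for all far $\mathbf J$ outside a set of exponentially small mass, at least half of $Z(\mathbf J)$ comes from far vectors $\mathbf J'$ with this ratio bound. If $A_3\ge y^2/4$, some such $\mathbf J$ has $Z(\mathbf J)>y$. Its state contributes at least $\frac14$ to $A_4$. ∎

## VI. Gibbs versus optimal learning

We first reduce the number of relevant values of $P$ to order $\sqrt N$. Since $\mathbb E\Lambda_P$ changes sign in $\mathcal W$, (5) gives a deterministic $k_N\in\mathcal W$ with $\mathbb E\Lambda_{k_N}^2\le CN$. Apply (10) with $x=\sqrt N$ at every deterministic time in $\mathcal W$. With probability at least $1-C/A^2-o(1)$, for $P\in\mathcal W$,
$$\Lambda_P\le-\sqrt N\ \text{ if }P<k_N-A\sqrt N,\qquad\Lambda_P\ge\sqrt N\ \text{ if }P>k_N+A\sqrt N. \tag{15}$$
Call the remaining $P\in\mathcal W$ *central*.

Also, $1/Z_P$ is a positive martingale of mean one in the filtration of the examples. Hence
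$$\Pr\big(\inf_PZ_P\ge\eta\big)\ge1-\eta. \tag{16}$$
Below, $A$ is large and $\eta$ is small. Both are fixed before $n$. With probability tending to one, $T_{\rm opt}=T(-\frac12\ln N)$.

*Proof of Theorem 2(a).* Given the examples and $\hat{\mathbf J}_P$, let $a$ be the posterior mass of
$$\{\mathbf J:|\mathbf J\cdot\hat{\mathbf J}_P|\ge\varepsilon,\ w_P(\mathbf J)\le x\}.$$
Fix an integer $m>2/\varepsilon^2$. Among any $m$ vectors of this set, two have $|Q|>\varepsilon^2/2$. To see this, align their signs with $\hat{\mathbf J}_P$ and expand the squared norm of their sum. It follows that $a^2\le m^2(ax+\beta)$, where $\beta$ is the posterior probability that $\varepsilon^2/2<|Q_{12}|\le\bar q$.

By Lemmas 1 and 3, $\mathbb E\beta\le e^{-cN}$ uniformly in $P\le\max\mathcal W$. Since $a\le m^2x+m\sqrt\beta$ and $\mathbf B$ is a replica,
$$\Pr\big(|\hat{\mathbf J}_P\cdot\mathbf B|\ge\varepsilon,\ w_P\le x\big)\le m^2x+e^{-cN}. \tag{17}$$

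Let $\eta'>0$. By (11), if $n$ is large, then with probability close to one $w_P\le\eta'N^{-1/2}$ for all $P\le T_{\rm opt}-n$. The sum of (17) over central $P$, with $x=\eta'N^{-1/2}$, is at most $3Am^2\eta'+o(1)$. On the event (15), no later $P$ precedes $T_{\rm opt}$. For all earlier $P$ we may take $x=N^{-2}$, and their total contribution is $o(1)$. Choose $\eta'$ small. ∎

*Proof of Theorem 2(b).* Let $P$ be regular, and put $\mathbf m=\langle\mathbf J\rangle_{\rm in}$. Inner vectors have overlap $q+o(1)$ with $\mathbf B$ and with each other. Hence
$$|\mathbf m|^2=q+o(1),\qquad\mathbf m\cdot\mathbf B=q+o(1),\qquad\|\langle\mathbf J\mathbf J^{\sf T}\rangle_{\rm in}-\mathbf m\mathbf m^{\sf T}\|_F=o(1).$$
It follows that
$$\big\|w_P^{-1}\langle\mathbf J\mathbf J^{\sf T}\rangle-\mathbf m\mathbf m^{\sf T}\big\|_F\le\frac{M_P}{Z_P(\mathbf B)}+o(1).$$
By eigenvector perturbation, it suffices to show that $M_P\le\varepsilon'Z_P(\mathbf B)$, for a small $\varepsilon'$ depending on $\varepsilon$ and $q$.

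Beyond the central range this follows from (15), because $M_P/Z_P(\mathbf B)\le e^{-\Lambda_P}$. For central $P\ge T_{\rm opt}+n$, (10) and (16) give $Z_P(\mathbf B)\ge A'N^{-1/2}$ with probability close to one, where $A'\to\infty$ with $n$.

Apply Lemma 7 on the ranges $Z_P(\mathbf B)\in A'N^{-1/2}[e^j,e^{j+1})$, with $y=\varepsilon'A'N^{-1/2}e^j$. Only $O(N)$ ranges can occur, since $g$ is bounded. The probability of a failure at some central $P$ is at most
$$3A\sqrt N\sum_{j\ge0}\frac C{\varepsilon'A'\sqrt N\,e^j}+o(1)\le\frac{CA}{\varepsilon'A'}+o(1).$$
This is small when $n$ is large. ∎

For the remaining assertions we need the law of the increments (9). Call $P$ *clean* if it is regular and $\|\langle\mathbf J\mathbf J^{\sf T}\rangle_{\rm out}\|_F\le N^{-1/10}$. This event belongs to $\mathcal F_P$.

**Lemma 8.** *With probability tending to one, every $P\in\mathcal W$ with $-\frac34\ln N\le\Lambda_P\le\frac18\ln N$ is clean. Uniformly over clean $P$, the conditional law of $\Lambda_{P+1}-\Lambda_P$ tends to that of $\ell_q$, and its conditional mean tends to $D(q)$.*

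*Proof.* On the events (15) and (16), the values of $P$ in question are central and have $Z_P(\mathbf B)\ge1/N$. Sum Lemma 7 over central $P$ and over unit intervals above $-\ln N$. Except with probability $O(AN^{-1/4}\ln N)$, all these $P$ satisfy
$$M_P\le N^{-1/4}\max\{1,Z_P(\mathbf B)\}.$$
Dividing by $Z_P-Z_P(\mathbf B)$ bounds the outer norm by $N^{-1/4}(1+e^{\Lambda_P})/\eta$, which is below $N^{-1/10}$ for large $N$. Let $A\to\infty$ and $\eta\to0$ after $N$. This proves the first assertion.

At a clean $P$,
$$\|p_{\rm out}-1\|^2_{L^2(\gamma)}=\langle K(Q_{12})-1\rangle_{\rm out}\le C\langle Q_{12}^2\rangle_{\rm out}\le CN^{-1/5}.$$
All overlaps among $\mathbf B$ and the inner vectors tend to $q$. Thus, for each integer $j\ge0$,
$$\int g(\xi\cdot\mathbf B)\,p_{\rm in}^j\,d\gamma\longrightarrow\mathbb E\,G(q,\sqrt q\,z)^{j+1}=\mathbb E\,G(q,W_q)^j .$$
These variables are bounded, so $p_{\rm in}(\xi^{P+1})$ converges in conditional law to $G(q,W_q)$. Now use (9), and use (4) for the mean. ∎

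*Proof of (2).* By (12), $\Lambda_{T_{\rm opt}}+\frac12\ln N$ is bounded in probability. By (10), with probability tending to one the process then stays above $-\frac34\ln N$. Stop it at the first time that is not clean. Lemma 8 and Doob's inequality give
$$\Lambda_{T_{\rm opt}+j}=-\tfrac12\ln N+jD(q)+o(\ln N)$$
in probability, uniformly in $j\le C\ln N$ up to that time. With probability tending to one, the stopping does not occur before $\Lambda$ exceeds $\frac18\ln N$. So zero is reached after $(1+o(1))\ln N/(2D(q))$ steps. The second expression in (2) follows from $\Phi_{\alpha_G}(q)=0$. ∎

*Proof of Theorem 3.* The function $G(q,\cdot)$ is analytic and non-constant, so $\ell_q$ has no atoms. Its mean is positive. By the renewal theorem [20], the overshoot of the walk above a fixed level $-A$ converges in law as the starting point tends to $-\infty$. For large $A$, the walk is unlikely to go from there to $[0,\infty)$ within any prescribed number of steps. These two facts give the existence of $(S_j)$.

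By (12), the variables $\Lambda_{T(-A)}+A$ are tight, uniformly in $A$. By Lemma 8, along any subsequence on which they converge, $(\Lambda_{T(-A)+j})_{j\ge0}$ converges to a walk whose steps are independent copies of $\ell_q$, independent of its starting point. The starting point is negative except with probability $O(e^{-cA})$. As the steps have no atoms, the first passage time to $[0,\infty)$ then converges jointly with the path. Letting $A\to\infty$ proves that $(\Lambda_{T_G+j})\Rightarrow(S_j)$. ∎

## VII. A case study: two narrow clusters

Let $\lambda$ follow an equal mixture of two gaussians with means $\pm\rho$ and variance $\sigma^2$. Then
$$V^*(\lambda)=\tfrac12(\sigma^{-2}-1)\lambda^2-\ln\cosh(\rho\lambda/\sigma^2)+\text{const},$$
so (H1) holds whenever $0<\sigma<1$. Hypotheses (H2) and (H3) concern only the scalar function (1). We verify them on part of the line where the variance carries no information.

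**Proposition.** *If $\rho^2+\sigma^2=1$ and $\sigma>0$ is small enough, then (H2) and (H3) hold.*

*Proof.* Here $\alpha_c=\infty$. Put $\psi(q)=-\frac12[q+\ln(1-q)]$. Let $I(x)$ and $e(x)$ be the mutual information and the minimal mean square error for a uniform sign $s$ observed as $\sqrt x\,s+\sqrt{1-x}\,z$. Then
$$D(q)=D_1(\rho^2q),\qquad D_1(x)=-\tfrac12\ln(1-x)-I(x).$$
Pinsker's inequality and the linear estimator give $I(x)>\frac12(1-e(x))\ge x/2$. Hence $D_1<\psi$ on $(0,1)$. Moreover $D_1(x)=o(x^2)$ at $0$, and $D_1/\psi\to1$ at $1$.

The ratio $\psi/D$ diverges at both ends of $(0,1)$. Let $\alpha_G$ be its minimum. The maximizers of $\Phi_{\alpha_G}$ are $0$ and the minimizers of this ratio. By the properties of $D_1$, as $\rho\to1$ we have $\alpha_G\to1$, and all these minimizers tend to $1$.

Each minimizer solves the stationarity equation, which with $x=\rho^2q$ reads
$$\alpha_G=\frac{q(1-x)}{\rho^2(1-q)}\,\Big[1-\frac{e(x)}{1-x}\Big]^{-1}.$$
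The logarithmic derivative in $q$ of the first factor is at least $1$. That of the second tends to $0$ as $x\to1$, because $e$ and $e'$ are exponentially small in $1/(1-x)$. The right side is therefore strictly increasing when $q$ and $\rho$ are close to $1$, and the minimizer is unique. ∎

For $\rho=1.1$ and $\sigma=0.5$, the numerical solution of [4] indicates a jump from $0$ to $R\simeq0.9$ at $\alpha_G\simeq4.07$, below $\alpha_c\simeq4.73$. With these values, (2) gives a lead of about $4.8\ln N$ examples. The replica symmetric calculation of [4] suggested a lead of $0.28\,N$.

## VIII. Conclusion

Under (H1) and (H2), the first order transition of Gibbs learning takes a bounded number of examples on each stream, whatever the dimension. Under (H3) as well, the single transition of the thermodynamic limit consists of two jumps. At $T_{\rm opt}$ the correct state becomes distinguishable from its competitors, and the bayesian axis finds it. Gibbs learning finds it only at $T_G$, when it outweighs all of them together. Between these times the state is both metastable and learnable, and (2) gives the length of this interval.

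Two questions remain open. We have not shown that minimizing the optimal potential of [3,4] achieves the full logarithmic lead. For jumps between two positive overlaps we have proved the bounded width, but neither the limiting shape nor an analogue of (2).
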